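# Local Regret Bounds for Adaptive Follow-The-Regularized-Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

The general regret bounds for adaptive Follow-The-Regularized-Leader (FTRL) require the regularized cumulative loss to be strongly convex on the whole feasible set. We prove a bound in which curvature enters only through a local quantity, the radius of a Bregman ball of the cumulative loss around the comparator. The algorithm centers its regularizers at the minimizer of the accumulated linearization error. It needs to know neither the curvature nor the horizon. For every curvature profile of at least quadratic growth, we identify the minimax regret up to absolute constants as the solution of a fixed-point equation. In particular, strong convexity of the cumulative loss at the comparator alone gives regret $\Theta(\log^2T)$, and the second logarithm is necessary already in the plane. For composite objectives that are strongly convex on an arbitrary set of comparators, we determine the minimax regret exactly.

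## 1 Introduction

In online convex optimization, a learner picks a point $x_t$ in a convex set $X\subset\mathbb R^n$ and then pays $f_t(x_t)$ for a convex function $f_t$ chosen by an adversary. Its regret against a comparator $u\in X$ is
$$\operatorname{Regret}_T(u)=\sum_{t=1}^T f_t(x_t)-f_{1:T}(u),\qquad f_{1:t}=\sum_{s=1}^tf_s .$$

Adaptive FTRL plays a minimizer $x_{t+1}$ of $f_{1:t}+r_{0:t}$, where the convex regularizers $r_t\ge0$ may depend on the data. McMahan (2017, Theorem 1) proves that if $f_{1:t}+r_{0:t-1}$ is 1-strongly convex with respect to a norm $\|\cdot\|_{(t-1)}$, and $g_t\in\partial f_t(x_t)$, then
$$\operatorname{Regret}_T(u)\le r_{0:T-1}(u)+\frac12\sum_{t=1}^T\|g_t\|_{(t-1),*}^2. \tag{1}$$
His Theorem 2 is the analogue for proximal regularizers. If $f_{1:t}$ is $\mu t$-strongly convex and the gradients have norm at most $G$, both give regret $\frac{G^2}{2\mu}(1+\ln T)$.

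The hypothesis concerns the sum of the losses, so individual losses may be flat. However, it must hold everywhere, although the conclusion concerns one point. This is restrictive. Sums of absolute or hinge losses are never strongly convex, and high-dimensional statistics ordinarily assumes curvature only around the target (Negahban et al., 2012).

Let $B_t$ be the Bregman divergence of $f_{1:t}$. A local version of the hypothesis is
$$B_t(u,x)\ge\frac{\mu t}{2}|u-x|^2\qquad\text{for all }x\in X,\ t\le T, \tag{2}$$
at a single point $u$ that the learner does not know. We determine the regret achievable under (2), and under general conditions of this kind.

Most other logarithmic bounds rely on the curvature of individual losses. This includes the results of Hazan et al. (2007) and Bartlett et al. (2007), and the adversarial guarantees of universal algorithms (van Erven and Koolen, 2016; Cutkosky and Orabona, 2018; Asgari, 2026). The closest work is that of Joulani et al. (2017). They retain the linearization error $\sum_t\mathcal B_{f_t}(u,x_t)$ as a negative term, and so need curvature only between $x_t$ and $u$. But they need it from $f_t$ itself, on round $t$. Condition (2) gives no such guarantee, since each loss may be flat on the segment from $x_t$ to $u$.

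Rakhlin et al. (2012) and Gaillard and Wintenberger (2018) localize around the leader, and the latter also consider growth of the cumulative loss around the leader. In (2), the point $u$ need not minimize any $f_{1:t}$. We know of no earlier general bound under (2) better than order $\sqrt T$.

**Outline.** Section 2 defines the algorithm and states the general bounds. Section 3 applies them, and Section 4 proves the upper bounds. Section 5 gives the lower bounds, and Section 6 the exact minimax value.

**Summary of Contributions.** Theorem 1 strengthens both of McMahan's bounds by a negative term built from the divergences $B_t$ at points the learner can compute. Centering regularizers at these points gives our main result, Theorem 2. It holds for all convex losses with bounded gradients, and adapts to the curvature at each comparator separately. Under (2) it gives regret $O(\log^2T)$ without knowledge of $u$, $\mu$ or $T$.

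Theorem 3 shows that the local radius in Theorem 2 determines the minimax regret. Theorem 9 shows that $\log^2T$ is optimal under (2), even for Lipschitz losses in two dimensions. Theorem 10 gives an exact value for every sequence of curvatures and gradient bounds. In the standard case, this value replaces $\frac{G^2}{2\mu}\ln T$ by $(1+o(1))\frac{G^2}{2\mu}\ln^2T$.

## 2 The Anchored FTRL Family and General Regret Bounds

**Notation and Definitions.** For a convex function $\phi$, let
$$\mathcal B_\phi(u,x)=\phi(u)-\phi(x)-\phi'(x;u-x),$$
where $\phi'$ is the directional derivative, as in Joulani et al. (2017). This divergence is non-negative, additive in $\phi$, and zero for affine $\phi$. We write $B_t=\mathcal B_{f_{1:t}}$.

We use two standard facts about a closed function $\phi$ that is $\sigma$-strongly convex with respect to $\|\cdot\|$ on a closed convex set. If $y$ minimizes $\phi$ on that set, then $\phi(x)\ge\phi(y)+\frac\sigma2\|x-y\|^2$ there. Also, its conjugate $\phi^*$ is differentiable and $1/\sigma$-smooth with respect to the dual norm (see McMahan, 2017, Lemma 9).

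**Setting 1.** The set $X$ is nonempty, compact and convex. Each loss is $f_t=\ell_t+\Psi_t$, with both terms convex and real-valued on $\mathbb R^n$. The penalty $\Psi_t$ is announced before $x_t$ is chosen, and $\ell_t$ is revealed afterwards. We take $g_t\in\partial\ell_t(x_t)$. Each regularizer $r_t:X\to[0,\infty)$ may depend on the first $t$ rounds, and each sum $r_{0:t}$ is closed and convex.

The ordinary game is the case $\Psi_t=0$. Theorems 1 and 2 use compactness only to ensure that minimizers exist.

### 2.1 Linearization Error and Anchors

> **Algorithm 1: Anchored FTRL**
>
> Parameters: $\alpha\in[0,1]$, a point $a_0\in X$, and a rule for choosing the $r_t$. Set $N_0=0$. For $t=1,2,\dots$:
>
> 1. Play a minimizer $x_t$ over $X$ of $f_{1:t-1}-\alpha N_{t-1}+r_{0:t-1}+\Psi_t$.
> 2. Choose $g_t^\Psi\in\partial\Psi_t(x_t)$ such that $x_t$ is still a minimizer when $\Psi_t(x)$ is replaced by $g^\Psi_t\cdot x$.
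> 3. Observe $\ell_t$ and set $N_t(x)=N_{t-1}(x)+f_t(x)-f_t(x_t)-(g_t+g_t^\Psi)\cdot(x-x_t)$.
> 4. Let the *anchor* $a_t$ minimize $N_t$ over $X$, and choose $r_t$.

Step 2 is possible by the subdifferential sum rule. It is the device McMahan uses to write Mirror Descent as FTRL.

The function $N_t$ is the accumulated linearization error. It is convex, non-negative and non-decreasing in $t$, and $f_{1:t}-N_t$ is affine. Hence $\alpha=0$ gives exact FTRL, and $\alpha=1$ gives linearized FTRL.

Centered regularizers are minimized at a fixed point, and proximal ones at $x_t$. We will instead center regularizers at $a_t$. The anchor generally differs from the leader, because it minimizes the cumulative loss after the observed gradients have been subtracted.

### 2.2 General Regret Bounds

Given times $0\le t_1<\dots<t_k\le T$, form the chain $y_i=a_{t_i}$ for $i\le k$, ending at $y_{k+1}=u$. Define
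$$C_T(u)=\max_{k,\ t_1<\dots<t_k}\ \sum_{i=1}^kB_{t_i}(y_{i+1},y_i)\ \ge\ \max_{t\le T}B_t(u,a_t). \tag{3}$$

**Theorem 1 (Anchored FTRL Bound).** Run Algorithm 1 in Setting 1, and let $h_t=f_{1:t}-\alpha N_t+r_{0:t}$. The following hold for all $T$ and all $u\in X$.

(a) If $h_t-r_t$ is 1-strongly convex on $X$ with respect to $\|\cdot\|_{(t-1)}$ for each $t\ge1$, then
$$\operatorname{Regret}_T(u)\le r_{0:T-1}(u)+\frac12\sum_{t=1}^T\|g_t\|^2_{(t-1),*}-\alpha C_T(u).$$

(b) If $h_t$ is 1-strongly convex on $X$ with respect to $\|\cdot\|_{(t)}$, and $x_t$ minimizes $r_t$, for each $t\ge1$, then
$$\operatorname{Regret}_T(u)\le r_{0:T}(u)+\frac12\sum_{t=1}^T\|g_t\|^2_{(t),*}-\alpha C_T(u).$$

For $\alpha=0$ and $\Psi_t=0$ these are McMahan's two bounds. For $\alpha>0$, the last term can pay for regularizers centered at the anchors.

We next choose such regularizers without reference to any curvature parameter. Fix norms $\|\cdot\|$ and $|\cdot|$ such that $\frac12|\cdot|^2$ is 1-strongly convex with respect to $\|\cdot\|$. This implies $\|x\|\le|x|$. Every norm $\|\cdot\|$ has such a partner, and the Euclidean norm is its own.

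Assume $\|g_t\|_*\le G$, and let $V_t=\sum_{s\le t}\|g_s\|_*^2$. Set $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first round with $V_t\ge4^jG^2$, so that $\tau_j\ge4^j$. Given parameters $\epsilon_j>0$, define for $t\ge\tau_j$
$$\kappa_j=2^{j+3}G,\qquad w_{j,t}=\frac{V_{\min(t,\tau_{j+1})}-V_{\tau_j}}{\kappa_j^2},\qquad H_j(\theta)=\max_{\|y\|\le2^{j+2}}\Big\{\theta\cdot y-\tfrac12|y|^2\Big\},$$
$$\Phi_{j,t}(\theta)=\epsilon_j\exp\big((1-4w_{j,t})H_j(\theta/\kappa_j)-w_{j,t}\big).$$
The regularizers are
$$r_{0:t}(x)=\sum_{j:\ \tau_j\le t}\big[\Phi_{j,t}^*(x-a_{\tau_j})+\epsilon_j\big]. \tag{4}$$

The cost of the $j$th term at distance $d$ from its center will be
$$\varphi_j(d)=\epsilon_j+\kappa_jd\,\big(2\sqrt L+2^{-j-1}L\big),\qquad L=\ln(e+\kappa_jd/\epsilon_j).$$
Up to logarithms this is $\epsilon_j+d\sqrt{V_{\tau_j}}$ for $j\ge1$. Finally, define the *local radius*
$$\rho_t(u,A)=\sup\{|u-x|:\ x\in X,\ B_t(u,x)\le A\}.$$

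**Theorem 2 (Local Bound).** Run Algorithm 1 with $\alpha=1$ and the regularizers (4). For every $T\ge1$ and $u\in X$, with $J=\max\{j:\tau_j<T\}\le\log_4T$,
$$\operatorname{Regret}_T(u)\le\sum_{j=0}^J\varphi_j(|u-a_{\tau_j}|)-C_T(u). \tag{5}$$
Consequently,
$$\operatorname{Regret}_T(u)\le\varphi_0(|u-a_0|)+\sup_{A\ge0}\Big\{\sum_{j=1}^J\varphi_j\big(\rho_{\tau_j}(u,A)\big)-A\Big\}. \tag{6}$$

The theorem makes no curvature assumption. In (6), the local radius takes the place that the diameter of $X$ has in the usual $\sqrt T$ bound. Only the $J$ anchors $a_{\tau_1},\dots,a_{\tau_J}$ need to be computed.

### 2.3 The Minimax Regret as a Fixed Point

A *profile* is a sequence of continuous functions $\omega_t:[0,\infty)\to[0,\infty)$ such that, for $d>0$, the ratio $\omega_t(d)/d^2$ is positive and non-decreasing in both $d$ and $t$. Call $u$ *$\omega$-curved* if $B_t(u,x)\ge\omega_t(|u-x|)$ for all $x\in X$ and $t\le T$. For $T\ge4$, let
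$$W(A)=G\sum_{j=1}^{\lfloor\log_4T\rfloor}2^j\,\omega_{4^j}^{-1}(A).$$
The function $W(A)/\sqrt A$ is positive, continuous and non-increasing. So $W(A)=A$ has a unique positive solution $A^*$.

**Theorem 3 (Fixed-Point Characterization).** Fix a profile, $G>0$ and $T\ge4$.

(a) Suppose $\|g_t\|_*\le G$ and $X$ has $|\cdot|$-diameter at most $D$. With regularizers tuned to these data, Algorithm 1 has $\operatorname{Regret}_T(u)\le2A^*+2GD$ for every $\omega$-curved $u$.

(b) For the Euclidean norm, there is a disk $X\subset\mathbb R^2$ with $GD\le A^*$ and a random loss sequence in Setting 1 with the following properties. Each $\ell_t$ is $G$-Lipschitz, the sequence always has an $\omega$-curved point $u$, and every algorithm has $\mathbb E\operatorname{Regret}_T(u)\ge2^{-12}A^*$.

This is an individual-sequence counterpart of the fixed points of sub-root functions in statistical learning (Bartlett et al., 2005).

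## 3 Application to Specific Settings

### 3.1 Known Curvature and Time-Varying Norms

Let $r_0$ be 1-strongly convex with respect to $\|\cdot\|_{[0]}$, and let $\psi_t\ge0$ be 1-strongly convex with respect to $\|\cdot\|_{[t]}$. Take $\alpha=1$ and $r_t(x)=p_t\psi_t(x-a_t)$, with $p_t\ge0$ and $\sum_tp_t\le1$.

Suppose $B_t(u,x)\ge\psi_t(u-x)$ for all $x$ and $t$. Then $r_{1:T-1}(u)\le C_T(u)$ by (3), and Theorem 1(a) gives
$$\operatorname{Regret}_T(u)\le r_0(u)+\frac12\sum_{t=1}^T\|g_t\|^2_{(t-1),*},\qquad\|x\|_{(t)}^2=\|x\|_{[0]}^2+\sum_{s=1}^tp_s\|x\|_{[s]}^2 .$$
Thus (1) extends to curvature at the comparator alone, once the norms are averaged over time.

### 3.2 Unknown Curvature

Write $Z=\kappa_jd$. For any $c>0$ we have $L\le\ln(e+c/\epsilon_j)+Z/c$. Since $\varphi_j(d)\le\epsilon_j+3ZL$, the AM-GM inequality gives
$$\varphi_j(d)\le\epsilon_j+\tfrac94c\ln^2(e+c/\epsilon_j)+4Z^2/c. \tag{7}$$

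**Corollary 4.** Consider the algorithm of Theorem 2. Let $\epsilon,\mu>0$, $b\ge0$ and $K=128G^2/\mu$.

(a) Take $\epsilon_j=\epsilon\max(j,1)$. If $B_t(u,x)\ge\frac{\mu t}2|u-x|^2-b$ for all $x\in X$ and $t\le T$, then
$$\operatorname{Regret}_T(u)\le\varphi_0(|u-a_0|)+b+\big[\epsilon+54K\ln^2(e+4K/\epsilon)\big]\log_4^2T .$$

(b) Take $\epsilon_j=\epsilon$. If each $f_{1:t}$ is $\mu t$-strongly convex on $X$ with respect to $|\cdot|$, then for every $u\in X$,
$$\operatorname{Regret}_T(u)\le\varphi_0(|u-a_0|)+\big[\epsilon+36K\ln^2(e+16K/\epsilon)\big]\log_4T .$$

*Proof.* We may assume $J\ge1$. Let $Z_j=\kappa_j|u-a_{\tau_j}|$, and note that $\kappa_j^2\le64G^2\tau_j$ for $j\ge1$.

(a) By (3), $Z_j^2\le K(C_T(u)+b)$ for $1\le j\le J$. Apply (7) with $c=4KJ$. The quadratic terms total at most $C_T(u)+b$. For the other terms, use
$$\ln(e+c/\epsilon_j)\le\ln(e+4K/\epsilon)+\ln(J/j),\qquad\sum_{j=1}^J\ln^2(J/j)\le2J,$$
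and substitute in (5).

(b) Use the chain $y_j=a_{\tau_j}$ for $1\le j\le J$, with $y_{J+1}=u$, and let $Y_j=\kappa_j|y_{j+1}-y_j|$. Strong convexity gives $\sum_jY_j^2\le KC_T(u)$. The triangle inequality gives $Z_j\le\sum_{i\ge j}2^{j-i}Y_i$. By Young's convolution inequality, $\sum_{j\ge1}Z_j^2\le4KC_T(u)$. Apply (7) with $c=16K$. ∎

The algorithm is told neither $\mu$ nor $b$. Part (b) shows that longer chains recover the classical $\log T$ rate under the classical hypothesis.

### 3.3 Two Examples

**Absolute loss.** Let $X=[0,1]$ and $f_t(x)=|x-z_t|$. Suppose that for all $x$ and $t$, at least $\nu t|u-x|-c\sqrt t$ of the points $z_1,\dots,z_t$ lie strictly between $(u+x)/2$ and $x$. Each such point adds $2|z_s-u|\ge|u-x|$ to $B_t(u,x)$. Hence Corollary 4(a) applies with $\mu=\nu$ and $b=c^2/(2\nu)$. The regret against $u$ is $O(\log^2T)$, although every $f_{1:t}$ is piecewise linear.

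**A gap that no convex regularizer closes.** Let $X$ be the simplex in dimension $n=2T\ge4$. Let $f_t(x)=\xi_t\cdot x+\frac12\|x\|_2^2$, with independent uniform sign vectors $\xi_t$. Take $\|\cdot\|=\|\cdot\|_1$ and $|\cdot|=e\sqrt{\ln n}\,\|\cdot\|_p$ with $p=1+1/\ln n$.

At a vertex $u$ we have $\|u-x\|_1\le2\|u-x\|_2$, so (2) holds with $\mu=1/(4e^2\ln n)$. Corollary 4(a) gives polylogarithmic regret against every vertex.

On the other hand, any learner has non-negative expected loss. Pair up the coordinates, and put mass $1/T$ on the better member of each pair. A sum $S$ of $m$ independent signs satisfies
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{m/3}, \tag{8}$$
so the expected regret against this point is at least $\sqrt{T/6}-1/2$. The right side of (1) is convex in $u$. Its maximum over the vertices is therefore $\Omega(\sqrt T)$ in expectation, for every choice of convex regularizers and norms. The same argument applies to the proximal bound.

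## 4 The Analysis Technique

### 4.1 Two Inductive Lemmas

The first lemma explains the choice of anchors. The linearization error at $u$ never decreases, so its final value controls the divergence from $u$ to all earlier anchors at once.

**Lemma 5 (Anchor Lemma).** For all $u\in X$, $N_T(u)\ge C_T(u)$.

*Proof.* Let $y\in X$. Optimality of $a_t$ gives $N_t'(a_t;y-a_t)\ge0$. Since $N_t-f_{1:t}$ is affine,
$$N_t(y)\ge N_t(a_t)+B_t(y,a_t).$$
Fix a chain, and put $t_{k+1}=T$. Monotonicity in $t$ gives
$$N_{t_{i+1}}(y_{i+1})\ge N_{t_i}(y_{i+1})\ge N_{t_i}(y_i)+B_{t_i}(y_{i+1},y_i).$$
Sum over $i$ and use $N_{t_1}\ge0$. ∎

The second lemma is a form of McMahan's Strong FTRL Lemma that retains the linearization error.

**Lemma 6.** Let $k_t=h_t-r_t$ for $t\ge1$. Then $x_t$ minimizes $k_t(x)-g_t\cdot x$ over $X$, and
$$\operatorname{Regret}_T(u)\le r_{0:T}(u)-\alpha C_T(u)+\sum_{t=1}^T\delta_t,\qquad\delta_t=k_t(x_t)-\min_Xh_t .$$

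*Proof.* Up to a constant,
$$k_t(x)-g_t\cdot x=\big[h_{t-1}(x)+g_t^\Psi\cdot x\big]+(1-\alpha)(N_t-N_{t-1})(x).$$
Both terms are minimized at $x_t$, the first by Step 2. This proves the first claim.

Since $N_t(x_t)=N_{t-1}(x_t)$, we have $k_t(x_t)=h_{t-1}(x_t)+f_t(x_t)$. Therefore
$$f_t(x_t)\le\delta_t+\min_Xh_t-\min_Xh_{t-1}.$$
Sum over $t$, and use $h_0\ge0$ and $\min_Xh_T\le f_{1:T}(u)-\alpha N_T(u)+r_{0:T}(u)$. Lemma 5 completes the proof. ∎

### 4.2 A Tool from Convex Analysis

The functions $\Phi_{j,t}$ are variants of the exponential potentials of parameter-free online learning (McMahan and Orabona, 2014; Cutkosky and Orabona, 2018). We need their one-step inequality at every dual point, so we include a proof.

Since $V_t\le(4^{j+1}+1)G^2$ for $t\le\tau_{j+1}$, we always have $w_{j,t}\le1/8$. Also $H_j\ge0=H_j(0)$. Thus $\Phi_{j,t}$ is convex, differentiable and non-increasing in $t$.

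**Lemma 7.** (a) For $\tau_j<t\le\tau_{j+1}$ and every $\theta$,
$$\Phi_{j,t}(\theta-g_t)\le\Phi_{j,t-1}(\theta)-g_t\cdot\nabla\Phi_{j,t-1}(\theta).$$

(b) For $t\ge\tau_j$ and every $z$, we have $0\le\Phi_{j,t}^*(z)+\epsilon_j\le\varphi_j(|z|)$.

*Proof.* Write $H=H_j(\theta/\kappa_j)$.

(a) Let $y=\nabla H_j(\theta/\kappa_j)$, which is the maximizer in the definition of $H_j$. Comparing $y$ with $0$ and using strong convexity gives $H\ge\frac12\|y\|^2$. Put
$$\gamma=\|g_t\|_*/\kappa_j\le\tfrac18,\qquad\zeta=g_t\cdot y/\kappa_j,\qquad\eta=1-4w_{j,t-1}\in[\tfrac12,1].$$
Then $|\zeta|\le1/2$ and $\zeta^2\le2\gamma^2H$. By smoothness,
$$H_j\big((\theta-g_t)/\kappa_j\big)\le\bar H:=H-\zeta+\gamma^2/2 .$$
Since $\zeta\le H/2+\gamma^2$, we also have $H\le2\bar H+\gamma^2$. Using $\ln(1-v)\ge-v-v^2$ for $|v|\le1/2$,
$$\begin{aligned}\eta H+\ln(1-\eta\zeta)&\ge\eta(H-\zeta)-2\gamma^2H\\&\ge(\eta-4\gamma^2)\bar H-\gamma^2/2-2\gamma^4\\&\ge(\eta-4\gamma^2)\bar H-\gamma^2 .\end{aligned}$$
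Here $w_{j,t}=w_{j,t-1}+\gamma^2$, so $\eta-4\gamma^2=1-4w_{j,t}>0$. Exponentiating gives $\Phi_{j,t}(\theta-g_t)\le(1-\eta\zeta)\Phi_{j,t-1}(\theta)$, which is the claim.

(b) The lower bound follows from $\Phi_{j,t}(0)\le\epsilon_j$. The upper bound is clear for $z=0$. Otherwise let $Z=\kappa_j|z|$, $L=\ln(e+Z/\epsilon_j)$ and $\lambda=\min(2\sqrt L,2^{j+2})\ge1$.

The point $\lambda z/|z|$ is feasible in the definition of $H_j$, so $\theta\cdot z\le Z(H/\lambda+\lambda/2)$. Also $\Phi_{j,t}(\theta)\ge\epsilon_je^{H/2-1/8}$. Maximizing over real $H$ gives
$$\Phi_{j,t}^*(z)\le\frac{Z\lambda}2+\frac{2Z}\lambda\Big(\ln\frac{2Z}{\lambda\epsilon_j}-\frac78\Big)\le Z\Big(\frac\lambda2+\frac{2L}\lambda\Big)\le Z\big(2\sqrt L+2^{-j-1}L\big).\qquad∎$$

### 4.3 Proofs of the Regret Bounds

**Proof of Theorem 1.** In case (a), the first claim of Lemma 6 and strong convexity give, for $x\in X$,
$$h_t(x)\ge k_t(x)\ge k_t(x_t)+g_t\cdot(x-x_t)+\tfrac12\|x-x_t\|^2_{(t-1)}.$$
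Hence $\delta_t\le\frac12\|g_t\|^2_{(t-1),*}$. We may take $r_T=0$, since it affects neither the first $T$ plays nor their anchors.

In case (b), $x_t$ minimizes both $k_t(x)-g_t\cdot x$ and $r_t$, so it minimizes $h_t(x)-g_t\cdot x$. The same argument gives $\delta_t\le h_t(x_t)-\min_Xh_t\le\frac12\|g_t\|^2_{(t),*}$. Lemma 6 now gives both bounds. ∎

**Proof of Theorem 2.** Each bracket in (4) is convex, finite, non-negative and non-decreasing in $t$. So Setting 1 holds. If a new bracket starts on round $T$, we omit it, since it affects none of the first $T$ plays.

We show that $\delta_t\le0$. Let $\tau_j<t\le\tau_{j+1}$, and write
$$a=a_{\tau_j},\qquad R(x)=\Phi^*_{j,t-1}(x-a),\qquad R^+(x)=\Phi^*_{j,t}(x-a).$$
Then $r_t\ge R^+-R$. Moreover, $k_t(x)-g_t\cdot x=R(x)+P(x)$ for a convex function $P$, and $x_t$ minimizes this sum over $X$. By the sum rule, some $\theta\in\partial R(x_t)$ satisfies $P(x)\ge P(x_t)-\theta\cdot(x-x_t)$ on $X$. Conjugacy gives
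$$x_t-a=\nabla\Phi_{j,t-1}(\theta),\qquad R(x_t)=\theta\cdot(x_t-a)-\Phi_{j,t-1}(\theta).$$
For every $x\in X$, Lemma 7(a) now yields
$$\begin{aligned}k_t(x_t)-h_t(x)&\le(\theta-g_t)\cdot(x-x_t)+R(x_t)-R^+(x)\\&\le\Phi_{j,t}(\theta-g_t)-\Phi_{j,t-1}(\theta)+g_t\cdot(x_t-a)\ \le\ 0.\end{aligned}$$

Lemmas 6 and 7(b) give (5). For (6), take $A=C_T(u)$. By (3), $|u-a_{\tau_j}|\le\rho_{\tau_j}(u,A)$, and each $\varphi_j$ is increasing. ∎

**Proof of Theorem 3(a).** Let $\varrho_j=\omega_{4^j}^{-1}(A^*)$ for $1\le j\le\lfloor\log_4T\rfloor$. Take $\alpha=1$ and
$$r_0(x)=\frac GD|x-a_0|^2,\qquad r_{4^j}(x)=\frac{2^jG}{\varrho_j}|x-a_{4^j}|^2,$$
with all other $r_t$ equal to zero.

Let $d=|u-a_{4^j}|$. If $d>\varrho_j$, then $C_T(u)\ge\omega_{4^j}(d)\ge A^*d^2/\varrho_j^2$. So in all cases $d^2\le\varrho_j^2(1+C_T(u)/A^*)$. Since $G\sum_j2^j\varrho_j=A^*$, we get
$$r_{0:T-1}(u)\le GD+A^*+C_T(u).$$
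In Theorem 1(a), the first four rounds contribute at most $GD$ to the gradient term. The rounds $4^j<t\le4^{j+1}$ contribute at most $\frac342^jG\varrho_j$. The regret is therefore at most $2GD+\frac74A^*$. ∎

## 5 Lower Bounds

In (6), the comparator pays the level $A$ only once, and this payment accounts for the curvature at every time scale. We show that an adversary can arrange exactly this. Throughout the section, $|\cdot|$ is Euclidean.

### 5.1 A Construction in the Plane

Fix $A,M>0$, numbers $d_1\ge\dots\ge d_J>d_{J+1}=0$, and $J$ consecutive blocks of rounds. Let $X$ be the disk of radius $2d_1$ about the origin. Draw independent uniform signs $\xi_t$, and let $S_j$ be their sum over block $j$. Define
$$v_j=-\sum_{i<j}(d_i-d_{i+1})\operatorname{sign}(S_i),\qquad\pi(v)=\Big(v,\sqrt{4d_1^2-v^2}\Big),\qquad u=\pi(v_{J+1}).$$
Let $Q_j$ be the disk of radius $2d_j$ about $\pi(v_j)$. It is determined before block $j$ begins. We use the non-negative convex functions
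$$\beta(x)=\max\Big\{0,\ A-\frac M2\big(4d_1^2-|x|^2\big)\Big\},\qquad q_j(x)=\operatorname{dist}(x,Q_j)^2 .$$

**Lemma 8.** For all $x\in X$:

(a) $\beta(u)=A$ and $\mathcal B_\beta(u,x)\ge\min\{A,\frac M2|u-x|^2\}$.

(b) $q_j(u)=0$, and $\mathcal B_{q_j}(u,x)\ge\frac14|u-x|^2$ whenever $|u-x|\ge8d_j$.

*Proof.* (a) The point $u$ lies on the boundary circle, so $\beta(u)=A$. The directional derivative of $\beta$ at $x$ is that of an active piece. The zero piece gives divergence $A$, and the quadratic piece gives $\frac M2|u-x|^2$.

(b) The map $\pi$ is 2-Lipschitz on $[-d_1,d_1]$, and $|v_{J+1}-v_j|\le d_j$. Hence $u\in Q_j$. Let $y$ be the projection of $x$ onto $Q_j$. Then
$$\mathcal B_{q_j}(u,x)=|x-y|^2+2(x-y)\cdot(y-u)\ge|x-y|^2 .$$
Finally, $|x-y|\ge|u-x|-4d_j\ge\frac12|u-x|$. ∎

In both applications, the loss on each round of a block contains the linear term $G\xi_tx^{(1)}$. All other terms are non-negative, and their values at $u$ total $A$. Since $x_t$ is independent of $\xi_t$, any learner has non-negative expected loss. Independence of the blocks then gives
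$$\mathbb E\operatorname{Regret}_T(u)\ge G\sum_{j=1}^J(d_j-d_{j+1})\,\mathbb E|S_j|-A. \tag{9}$$

### 5.2 Arbitrary Profiles

**Proof of Theorem 3(b).** Take
$$J=\lfloor\log_4T\rfloor,\qquad A=2^{-12}A^*,\qquad d_j=\tfrac18\,\omega^{-1}_{4^j}(A).$$
Choose $M$ so that $\omega_T(d)\le\frac M2d^2$ on $[0,4d_1]$. Block 1 consists of rounds 1 to 4, and block $j\ge2$ of the rounds $4^{j-1}<t\le4^j$.

Let $\ell_t(x)=G\xi_tx^{(1)}$ within the blocks, and $\ell_t=0$ afterwards. Announce the penalty $2Mq_j$ on the first round of block $j$, adding $\beta$ on round 1. If $T>4^J$, announce $\frac M2|x-u|^2$ on round $4^J+1$. All other penalties are zero.

We check that $u$ is $\omega$-curved. Let $t$ lie in block $j$, and let $d=|u-x|\le4d_1$.

- If $d\ge8d_j$, Lemma 8(b) gives $B_t(u,x)\ge\frac M2d^2\ge\omega_t(d)$.
- If $d<8d_j$, then $\omega_t(d)\le\min\{A,\frac M2d^2\}$, and Lemma 8(a) applies.

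For $t>4^J$, the last penalty suffices.

By (8), $\mathbb E|S_j|\ge2^{j-1}$. Summation by parts in (9) gives
$$\mathbb E\operatorname{Regret}_T(u)\ge\frac G4\sum_j2^jd_j-A=\frac{W(A)}{32}-A\ge2^{-12}A^*,$$
because $W(A)\ge A^*\sqrt{A/A^*}=A^*/64$. Also $GD=4Gd_1\le W(A)\le A^*$. ∎

### 5.3 Lipschitz Losses

The penalties above may be steep. Under (2), the same lower bound holds in the ordinary game.

**Theorem 9.** Let $G,\mu>0$ and $T\ge256$. There is a disk $X\subset\mathbb R^2$ of diameter at most $G/\mu$, and a random sequence of convex losses with $\Psi_t=0$, with the following properties. The losses are $G$-Lipschitz on $X$, some point $u$ always satisfies (2), and every algorithm has
$$\mathbb E\operatorname{Regret}_T(u)\ge2^{-15}\,\frac{G^2}\mu\,\lfloor\log_{256}T\rfloor^2 .$$

*Proof.* We first construct 2-Lipschitz losses with $\mu=1$. Put
$$J=\lfloor\log_{256}T\rfloor,\quad t_j=4^{3J+j},\quad M=t_J,\quad A=2^{-13}J^2,\quad d_j=\tfrac1{16}\sqrt{2A/t_j}\ \ (1\le j\le J).$$
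Block $j$ consists of the rounds $t_{j-1}<t\le t_j$. Let
$$f_t(x)=\begin{cases}\beta(x)/t_0&t\le t_0,\\ \xi_tx^{(1)}+11\,q_j(x)&t\text{ in block }j,\\ \frac12|x-u|^2&t>t_J.\end{cases}$$
Here $d_1=J2^{-3J-11}$. On $X$, the subgradients of $\beta/t_0$ have norm at most $2d_14^J\le1$. The gradients of $11q_j$ and of $\frac12|x-u|^2$ have norm at most $88d_1\le1$. So all losses are 2-Lipschitz.

To verify (2), let $t$ lie in block $j$, and let $d=|u-x|$.

- If $d\le16d_j$, then $\frac t2d^2\le\min\{A,\frac M2d^2\}$, and Lemma 8(a) applies. For $j=1$ this case covers all of $X$.
- If $d>16d_j$, then $j\ge2$ and $d>8d_{j-1}$. Block $j-1$ has $3t_j/16$ rounds, so Lemma 8(b) gives $B_t(u,x)\ge\frac{33}{64}t_jd^2\ge\frac t2d^2$.

The first case also shows that $\mathcal B_\beta(u,x)\ge\frac{t_0}2d^2$ on $X$, which gives (2) for $t\le t_0$. After round $t_J$, each loss adds $\frac12d^2$ to $B_t(u,x)$.

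Finally, $d_j-d_{j+1}\ge d_j/2$, and $\mathbb E|S_j|\ge\sqrt{t_j}/2$ by (8). So (9), with linear coefficient 1, gives expected regret at least
$$J\sqrt{2A}/64-A=2^{-13}J^2 .$$
For general $G$ and $\mu$, replace $f_t(x)$ by $\frac{G^2}{4\mu}f_t(2\mu x/G)$ and rescale $X$. ∎

## 6 Strong Convexity on a Set of Comparators

We now consider a set $U\subseteq X$ of comparators, which need not be convex. Say that a convex function $F$ is *$\sigma$-strongly convex on $U$* if there is a closed $\sigma$-strongly convex function $\hat F:X\to\mathbb R$ with $\hat F\ge F$ on $X$ and $\hat F=F$ on $U$. For $U=X$ this is the usual notion.

In the Euclidean case, the condition holds whenever $\mathcal B_F(u,x)\ge\frac\sigma2|u-x|^2$ for all $u\in U$ and $x\in X$. Indeed, one can take
$$\hat F(y)=\sup_{x\in X,\ v\in\partial F(x)}\Big\{F(x)+v\cdot(y-x)+\frac\sigma2|y-x|^2\Big\}.$$

Let $F_t=f_{1:t-1}+\Psi_t$ be the part of the cumulative loss that is known when $x_t$ is chosen. Given $0<\sigma_1\le\dots\le\sigma_T$ and $G_1,\dots,G_T>0$, define
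$$\mathcal V=\min_p\ \frac12\sum_{t=1}^T\frac{G_t^2}{\Lambda_t},\qquad\Lambda_t=\sum_{s=1}^tp_s\sigma_s,$$
where $p$ ranges over probability vectors of length $T$.

**Theorem 10 (Exact Minimax Regret).** In Setting 1, suppose that $\|g_t\|_*\le G_t$ and that $F_t$ is $\sigma_t$-strongly convex on $U$, for every $t$. The learner knows $U$ and both sequences.

(a) For every norm, $X$ and $U$, some algorithm has $\operatorname{Regret}_T(u)\le\mathcal V$ for all $u\in U$.

(b) For the Euclidean norm on $\mathbb R^T$, there are $X$, $U$ and an admissible random loss sequence on which every algorithm has $\mathbb E\max_{u\in U}\operatorname{Regret}_T(u)\ge\mathcal V$.

*Proof.* Fix an optimal $p$. It has $p_1>0$, so every $\Lambda_t$ is positive.

(a) We use the argument behind (1), with a non-convex regularizer. Let
$$P_t=\sum_{s\le t}p_s(\hat F_s-F_s).$$
This function is non-negative, non-decreasing in $t$, and zero on $U$. Play the minimizer $x_t$ over $X$ of
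$$F_t+P_t=\sum_{s\le t}p_s\hat F_s+\sum_{s\le t}p_s(F_t-F_s)+(1-p_{1:t})F_t .$$
Each $F_t-F_s$ is a sum of convex functions, so this objective is $\Lambda_t$-strongly convex. Let $m_t=\min_X(f_{1:t}+P_t)$, with $m_0=0$. Then
$$m_t\ge(F_t+P_t)(x_t)+\ell_t(x_t)-\frac{G_t^2}{2\Lambda_t}\ge m_{t-1}+f_t(x_t)-\frac{G_t^2}{2\Lambda_t}.$$
Sum over $t$, and use $m_T\le f_{1:T}(u)$ for $u\in U$.

(b) Put $d_t=G_t/\Lambda_t$ and $A_t=\frac{\sigma_t}2\sum_{i\ge t}d_i^2$. The derivative with respect to $p_t$ of the objective defining $\mathcal V$ is $-A_t$. Optimality of $p$ therefore gives
$$A_t\le\sum_sp_sA_s=\frac12\sum_i\Lambda_id_i^2=\mathcal V\qquad\text{for all }t. \tag{10}$$

Let $X=\prod_t[-d_t,d_t]$, and let $U$ be its set of vertices. With independent uniform signs $\xi_t$, set $\ell_t(x)=G_t\xi_tx^{(t)}$ and $u^{(t)}=-\xi_td_t$. The penalties are
$$\Psi_1(x)=\max\Big\{0,\ \mathcal V-\frac{\sigma_T}2\sum_i\big(d_i^2-(x^{(i)})^2\big)\Big\},\qquad\Psi_{t+1}(x)=\frac{\sigma_T}2\big(x^{(t)}-u^{(t)}\big)^2 .$$

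To see that the sequence is admissible, consider
$$\chi_t(x)=\mathcal V-\frac{\sigma_t}2\sum_{i\ge t}\big(d_i^2-(x^{(i)})^2\big).$$
By (10), $\chi_t\ge0$. On $X$ it also dominates the quadratic piece of $\Psi_1$. Hence $\chi_t\ge\Psi_1$ on $X$, with equality on $U$. The majorant $\hat F_t=F_t-\Psi_1+\chi_t$ is a quadratic with diagonal Hessian. Its entries are $\sigma_T$ for $i<t$ and $\sigma_t$ for $i\ge t$, so it is $\sigma_t$-strongly convex.

Any learner has non-negative expected loss. The loss of $u$ is $\mathcal V-\sum_tG_td_t=-\mathcal V$. ∎

For $G_t=G$ and $\sigma_t=\mu t$, the value satisfies
$$\frac{G^2}{2\mu}\ln^2T\ \le\ \mathcal V\ \le\ \frac{G^2}{2\mu}(1+\ln T)^2 .$$
The upper estimate takes $p_t$ proportional to $1/t$. For the lower one, summation by parts in $\sum_tp_t=1$ gives $\sum_{t<T}\Lambda_t/(t(t+1))\le\mu$. Now apply the Cauchy–Schwarz inequality and $1/\sqrt{t(t+1)}\ge\ln(1+1/t)$.

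By comparison, when $U=X$, the argument for (1) gives $\frac12\sum_tG_t^2/\sigma_t$. This is the minimax value of the quadratic game of Abernethy et al. (2008).

## 7 Conclusions

Centering regularizers at the minimizer of the linearization error lets FTRL use whatever curvature the cumulative loss has at the comparator. The resulting local radius determines the minimax regret up to constants for every profile of at least quadratic growth. When curvature grows linearly in time, the price of locality is one factor of $\log T$.

Some limitations remain. Like exact FTRL, the algorithm must store past losses, although Theorem 2 optimizes over them only $O(\log T)$ times. The parameter-free bound has additional logarithmic factors in its scale parameters. The exact value in Theorem 10 uses announced penalties, and we have not determined the sharp constant for Lipschitz losses under (2).
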